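\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The length cost of unresolved tail heterogeneity in conformal prediction intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression model may resolve conditional quantiles only down to a tail
probability \(s\) much larger than the target miscoverage \(\alpha\). Pooled
calibration still gives marginal coverage, and we determine what it costs in
length. Responses are centred, and their conditional tail quantiles grow no
faster than Pareto quantiles with index \(\xi\). Expected length is compared
with the mean length of the shortest conditional interval. Suppose that the
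level-\(s\) quantiles are known and uniformly comparable, the covariate is
nonatomic, and \(s/\alpha\) and the pooled tail count diverge. The minimax
ratio over all valid prediction sets then has order
\((s/\alpha)^{\xi/(1+\xi)}\), and we find its sharp constant. Tail allocation
enters through the \((1+\xi)\)th root of the allocation-length function of
\citet{wang}. The allocation that is best under exact Pareto tails is therefore
also minimax, and equal tails cost less than a factor of two. A randomized
conformal score attains the constant. If the quantiles also grow at least at a
Pareto rate with index \(\zeta<\xi\), the ratio is bounded exactly when
\(\zeta\ge1\). For unknown quantiles, a uniform covariate in \(d\) dimensions,
and conditional distribution functions that are H\"older of known order
\(\beta\le1\), the minimax order is
\(\max\{1,(s/\alpha)^{\xi/(1+\xi)}\}\) with \(s=n^{-\beta/(\beta+d)}\), as
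\(\alpha\to0\) and \(n\alpha\to\infty\). This order is attained by adding the
mean scale to a local scale, which needs only an upper bound on \(\xi\).
\end{abstract}

\noindent
\textbf{Keywords:} Conformal prediction; Extreme quantile; Minimax lower bound;
Prediction interval; Tail allocation; Tail heterogeneity.

\section{Introduction}

A regression interval with small miscoverage \(\alpha\) depends on conditional
quantiles that local data may never reach. A leaf size, bandwidth, or group
size limits the fitted model to some larger tail probability \(s\). The pooled
calibration sample can nevertheless contain many observations at level
\(\alpha\). Marginal coverage is then easy to secure, but the data need not
show where in the covariate space the extreme responses will occur. We study
the length that this uncertainty costs.

For regularly varying tails, \citet{wang} showed that separate calibration of
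the two endpoints gives a normalized length
\[
g_\gamma(c)=c^{-\xi}+\gamma(1-c)^{-\xi},
\]
where \(c\) is the share of miscoverage given to the upper tail, \(\xi\) is the
tail index, and \(\gamma\) is the ratio of the lower and upper scales. The
relation extends to regression under tail homogeneity and uniformly accurate
extreme quantile estimates. Two groups with opposite dominant tails cost a
common allocation a factor \(2^\xi\). A later version of that paper treats
estimated linear location-scale models and compares common and local
allocations at the population level. Heterogeneity that cannot be estimated
lies outside these results.

Neighbouring work determines the optimal set under a known law
\citep{lei14,tbr} and bounds the excess length of fitted or localized sets
\citep{lei14,lebars,conrad}. Extreme quantile regression extrapolates from an
intermediate level by assuming that the tail has reached its Pareto form
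\citep{weissman,daouia,wlh}. Extreme conformal prediction extrapolates the
calibration scores when pooled ranks run out \citep{pasche}. We know of no
minimax length result for the regime in which pooled ranks are plentiful and
local ranks have run out.

Our results depend on the extrapolation ratio \(\rho=s/\alpha\) and on a bound
\(\xi\) for the response of a tail quantile to rescaling of its level. Write
\(\theta=\xi/(1+\xi)\). In the simplest case, the covariate is nonatomic and the
level-\(s\) endpoints are known to be \(-\gamma\) and \(1\) at every covariate
value. As \(\rho\) and the pooled tail count diverge, the minimax ratio of
expected length to conditional oracle length, at allocation \(c\), is
asymptotic to
\[
K_\xi\left\{\frac{\rho^{\xi}g_\gamma(c)}{1+\gamma}\right\}^{1/(1+\xi)}
\]
for an explicit constant \(K_\xi\). The quantity in braces is the price of full
Pareto extrapolation. Pooled calibration reduces that price to its
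\((1+\xi)\)th root, and no sample size reduces it further. Optimizing over
\(c\) gives the minimax ratio among all measurable prediction sets.

Two extensions show how far this conclusion reaches. A lower bound on the
quantile response reduces the exponent, which vanishes once that bound reaches
index one. When the quantiles must be estimated, the exponent \(\theta\)
persists, with \(s\) replaced by the local resolution of the design. For a
uniform design with H\"older order \(\beta\le1\), a bounded ratio becomes
impossible once \(\alpha=o\{n^{-\beta/(\beta+d)}\}\). This happens well before
the conformal rank floor \(1/n\).

Several ingredients are borrowed. Separate one-sided calibration follows
\citet{romano} and \citet{cuonzo}. Normalized scores, including offsets added
to the local scale, are established practice \citep{papa,lei18,romano,sesia}.
Hiding structure on a fine partition is the usual route to impossibility
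results for conditional coverage \citep{lei14,barber}. The equalizing
randomization resembles the solutions of General Lotto games
\citep{bell,hart}.

\section{Weighted tail-allocated intervals}

\subsection{Construction and coverage}

The data are \(n\) independent copies of a test pair \((X,Y)\) with law \(P\).
A procedure uses the data, \(X\), and possibly independent randomness to
produce a jointly measurable set \(C\subset\mathbb R\), of Lebesgue measure
\(|C|\). It is \emph{valid} under \(P\) if \(\pr(Y\notin C)\le\alpha\). For
\(0<c<1\), put \(c_U=c\) and \(c_L=1-c\). A procedure is \emph{\(c\)-valid} if
it returns an interval \([\widehat L,\widehat U]\) with
\[
\pr(Y>\widehat U)\le c_U\alpha,\qquad \pr(Y<\widehat L)\le c_L\alpha .
\]
These probabilities average over the data and the test pair.

Reserve \(m\) observations for calibration, and let \(a_U,a_L\) be positive
weight functions that do not depend on them. Each calibration or test
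observation may also have its weights multiplied by its own independent copy of
a positive variable \(W\). The scores are \(S_i^U=(Y_i)_+/a_U(X_i)\) and
\(S_i^L=(-Y_i)_+/a_L(X_i)\). For \(j\in\{U,L\}\), let \(\lambda_j\) be the
\(h_j\)th largest score on side \(j\), where
\(h_j=\lfloor(m+1)c_j\alpha\rfloor\), with \(\lambda_j=\infty\) if \(h_j=0\).
The interval is
\begin{equation}\label{eq:interval}
\widehat C=[-\lambda_La_L(X),\ \lambda_Ua_U(X)].
\end{equation}

\begin{proposition}
The interval \eqref{eq:interval} is \(c\)-valid under every law \(P\).
\end{proposition}

This is the standard rank argument. Given the weight functions, the \(m+1\)
scores on side \(j\) are exchangeable. The test score thus exceeds
\(\lambda_j\) with probability at most \(h_j/(m+1)\le c_j\alpha\).

\subsection{The tail class and the minimax ratio}

Define the conditional tail quantiles
\[
U_x(v)=\inf\{u\ge0:\pr(Y>u\mid x)\le v\},\quad
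D_x(v)=\inf\{u\ge0:\pr(Y<-u\mid x)\le v\}.
\]
We assume throughout that the response is centred, in the weak sense that
\begin{equation}\label{eq:centre}
\pr(Y\ge0\mid x)\ge1/4,\qquad \pr(Y\le0\mid x)\ge1/4
\end{equation}
for every \(x\). For some \(\xi>0\) and \(0<s\le1/4\), we also assume
\begin{equation}\label{eq:response}
U_x(tv)\le t^{-\xi}U_x(v),\quad D_x(tv)\le t^{-\xi}D_x(v)
\qquad(0<v\le s,\ 0<t\le1).
\end{equation}
Pareto tails give equality. The inequality allows a tail to lighten at a point
that depends on \(x\), as happens when losses are subject to unrecorded limits.

The benchmark \(B=B(P)\) is the mean over \(X\) of the length of the shortest
interval with conditional probability at least \(1-\alpha\). This oracle knows
\(P\) and chooses its allocation separately at each \(x\). For a class \(\cP\),
let \(R(\cP)\) be the infimum of the numbers \(R\) for which some procedure is
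valid and satisfies
\[
\E_P|C|\le R\,B(P)
\]
under every \(P\in\cP\). Define \(R_c(\cP)\) in the same way with \(c\)-validity,
so that \(R(\cP)\le R_c(\cP)\). Our lower bounds thus require coverage only on
\(\cP\), while the intervals that attain them are distribution-free.

\section{Quantile response beyond the fitted level}

\subsection{The sharp minimax ratio}

We first give the statistician exact quantiles at level \(s\). Let \(P_X\) be a
known nonatomic law on \(\mathbb R^d\), and let \(\sigma_U,\sigma_L\) be known
measurable functions. The class \(\cP_\sigma\) consists of the laws with
covariate distribution \(P_X\) that satisfy \eqref{eq:centre},
\eqref{eq:response}, \(U_x(s)=\sigma_U(x)\), and \(D_x(s)=\sigma_L(x)\). The
asymptotic regime is
\begin{equation}\label{eq:regime}
\rho=s/\alpha\to\infty,\qquad n\alpha\to\infty,\qquad
1\le\sigma_U,\sigma_L\le A,
\end{equation}
with \(\xi\) and \(A\) fixed. The level \(s\), the law \(P_X\), and the two
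functions may vary along the sequence. The lower bound of one merely fixes the
unit of measurement.

Put \(M_j=\E\{\sigma_j(X)^{1/(1+\xi)}\}\),
\(B_0=\E\{\sigma_U(X)+\sigma_L(X)\}\), and \(\gamma=(M_L/M_U)^{1+\xi}\). If
\(\sigma_L/\sigma_U\) is constant, then \(\gamma\) is that constant. Define
\[
H(c)=\frac{\rho^\xi M_U^{1+\xi}g_\gamma(c)}{B_0},\qquad
c^\ast=\frac{M_U}{M_U+M_L}=\{1+\gamma^{1/(1+\xi)}\}^{-1}.
\]
The fraction \(c^\ast\) minimizes \(g_\gamma\). Under exact Pareto tails beyond
level \(s\), endpoints proportional to \(\sigma_j^{1/(1+\xi)}\) that spend the
two error budgets have mean length \(H(c)B_0\). Finally, with
\(\theta=\xi/(1+\xi)\), let
\[
J=\theta+(1-\theta)^{1+1/\theta},\qquad
K_\xi=\frac{\theta^\theta(1-\theta)^{1-\theta}}{(1+\theta)J^\theta}.
\]
Let \(W\) have an atom of mass \((1-\theta)^{1/\theta}/J\) at \(1-\theta\) and
density \(w^{1/\xi}/J\) on \((1-\theta,1)\).

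\begin{theorem}\label{thm:sharp}
Under \eqref{eq:regime}, uniformly for \(c\) in compact subsets of \((0,1)\),
\[
R_c(\cP_\sigma)\sim K_\xi H(c)^{1/(1+\xi)},\qquad
R(\cP_\sigma)\sim K_\xi H(c^\ast)^{1/(1+\xi)} .
\]
These values are attained by \eqref{eq:interval} with \(m=n\), weights
\(a_j=W\sigma_j^{1/(1+\xi)}\), and allocation \(c\) or \(c^\ast\), respectively.
The lower bounds hold uniformly in \(n\). They remain true if \(\cP_\sigma\) is
restricted to laws whose two conditional tails are regularly varying with tail
index \(\xi\) at every \(x\).
\end{theorem}

A two-type model explains the exponent. Suppose that a fraction \(\varepsilon\)
of covariate values has a Pareto tail capped at \(u\), while the other tails
stop at level \(s\). The oracle pays about \(1+\varepsilon u\). A procedure that
cannot locate this fraction must extend to order \(u\) on much of the covariate
space as soon as \(\varepsilon s u^{-1/\xi}\) is a large multiple of
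\(\alpha\). Taking \(\varepsilon\) of order \(1/u\) gives \(u\) of order
\(\rho^\theta\). Conversely, Markov's inequality shows that oracle endpoints
exceed \(u\) on a fraction at most \(B/u\), so no larger order is needed. The
sharp constant requires a continuum of caps, and the law of \(W\) makes all
caps in its range equally costly to first order.

The optimal allocation is the one found by \citet{wang} for regularly varying
tails, although the least favourable laws look very different. Its advantage is
smaller here. The equal-tail penalty becomes
\[
\frac{R_{1/2}(\cP_\sigma)}{R(\cP_\sigma)}\sim
\left\{\frac{g_\gamma(1/2)}{g_\gamma(c^\ast)}\right\}^{1/(1+\xi)}
<2^{\theta}<2 .
\]
Disconnected sets and allocations that depend on the data or the covariate give
no first-order improvement on \(c^\ast\) in the worst case.

Randomized intervals may be unwelcome in practice \citep{min}. With
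\(W\equiv1\), the same proof gives the upper bound with
\(\theta^\theta(1-\theta)^{1-\theta}<2K_\xi\) in place of \(K_\xi\). At
\(\xi=1\), this constant is \(0.5\), against \(K_1\approx0.422\).

\subsection{Tails that cannot become light}

Theorem \ref{thm:sharp} allows a quantile function to be flat over a long
range. For fixed \(0\le\zeta<\xi\), let \(\cP_{\sigma,\zeta}\) be the subclass
of \(\cP_\sigma\) in which also
\begin{equation}\label{eq:floor}
U_x(tv)\ge t^{-\zeta}U_x(v),\quad D_x(tv)\ge t^{-\zeta}D_x(v)
\qquad(0<v\le s,\ 0<t\le1).
\end{equation}
Every local tail index then lies between \(\zeta\) and \(\xi\).

\begin{theorem}\label{thm:floor}
Under \eqref{eq:regime}, for fixed \(c\in(0,1)\),
\[
R(\cP_{\sigma,\zeta})\asymp R_c(\cP_{\sigma,\zeta})\asymp\rho^{\varphi},
\qquad
\varphi=\frac{(\xi-\zeta)(1-\zeta)_+}{1+\xi-\zeta}.
\]
The order is attained by \eqref{eq:interval} with \(m=n\) and constant weights.
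\end{theorem}

For \(\zeta<1\), the cost remains polynomial however narrow the fixed range of
indices. For \(\zeta\ge1\), the oracle endpoint at a covariate value grows at
least in proportion to the error that value contributes to a pooled interval.
A rare heavy subpopulation is then as expensive for the oracle as for the
statistician, up to a constant. The transition occurs at the index where Pareto
tails lose their mean.

\section{Estimated scales}

\subsection{Smooth covariates and many groups}

We now remove both the knowledge of \(\sigma_U,\sigma_L\) and the bounds on
them. Assume \eqref{eq:centre}, and assume \eqref{eq:response} with a fixed
level \(s=s_0\). Let \(\cH\) be the class of such laws in one of two designs.
\begin{itemize}
\item[(S)] The covariate is uniform on \([0,1]^d\), and for a known
\(0<\beta\le1\),
\[
\sup_y|\pr(Y\le y\mid x)-\pr(Y\le y\mid x')|\le\|x-x'\|_\infty^\beta .
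\]
Put \(s_n=n^{-\beta/(\beta+d)}\).
\item[(G)] The covariate is uniform on \(N\) groups with unrelated conditional
laws. Put \(s_n=N/n\) and \(d=0\). Assume that \(s_n\to0\) and
\(\alpha\ge s_n^{k_0}\) for some fixed \(k_0\ge1\).
\end{itemize}

Let \(\omega=\max(s_n,\alpha)\). Divide the covariate space into cells
\(\mathcal A_1,\ldots,\mathcal A_N\). These are the groups in (G), and
\(N=\lceil\omega^{-1/\beta}\rceil^d\) equal cubes in (S). Use
\(n_1=\lfloor N/(2^{d+1}\omega)\rfloor\le n/2\) observations for fitting and
the rest for calibration. Fix an integer \(\ell>\xi\). Let \(Z_k\) be the
\(\ell\)th largest of the \(n_1\) values \((Y_i)_+1\{X_i\in\mathcal A_k\}\), and
let \(\bar Z=N^{-1}\sum_kZ_k\). With \(0/0=0\), set
\begin{equation}\label{eq:weights}
a_U(x)=1+Z_k/\bar Z\qquad(x\in\mathcal A_k).
\end{equation}
Define \(a_L\) in the same way from \(-Y_i\).

\begin{theorem}\label{thm:estimated}
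In either design, let \(\alpha\to0\) and \(n\alpha\to\infty\), and fix
\(c\in(0,1)\). Then
\[
R(\cH)\asymp R_c(\cH)\asymp\max\{1,(s_n/\alpha)^{\xi/(1+\xi)}\}.
\]
The order is attained by \eqref{eq:interval} with the weights
\eqref{eq:weights}.
\end{theorem}

The interval is not randomized, and it depends on \(\xi\) only through the
requirement \(\ell>\xi\). Adaptation comes from the inequality
\(Z_k+\bar Z\ge Z_k^{1-\theta}\bar Z^{\theta}\). One additive weight dominates
the power weight of Theorem \ref{thm:sharp} for every \(\theta\), and its mean
stays bounded.

In design (G), \(\kappa=n\alpha/N\) is the tail count per group. Separate
two-sided calibration within a group needs a count of at least two
\citep{wang}. Pooled calibration remains finite as \(\kappa\to0\), and its
optimal length ratio has order \(\kappa^{-\theta}\). In design (S), a bounded
ratio is possible exactly when \(n\alpha^{1+d/\beta}\) stays away from zero.
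Smoothness of this kind therefore cannot replace tail homogeneity at smaller
miscoverage levels. Table \ref{tab:summary} collects the results.

\begin{table}[ht]
\caption{Minimax length ratios under the conditions of Theorems
\ref{thm:sharp}--\ref{thm:estimated}.}
\label{tab:summary}
\centering
\begin{tabular}{lll}
\toprule
Setting & Ratio & Precision\\
\midrule
Known level-\(s\) quantiles & \(K_\xi H(c^\ast)^{1/(1+\xi)}\) & Sharp constant\\
The same, with indices in \([\zeta,\xi]\) & \((s/\alpha)^{\varphi}\) & Order\\
H\"older design & \(\max[1,\{\alpha n^{\beta/(\beta+d)}\}^{-\theta}]\) & Order\\
\(N\) groups & \(\max\{1,(n\alpha/N)^{-\theta}\}\) & Order\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additive and multiplicative corrections}

Both terms in \eqref{eq:weights} matter when scales vary widely. Consider
population-level calibration of a known upper level-\(s\) quantile
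\(\sigma(x)\), with the lower half of each conditional law placed at \(-1\).
Call a covariate value flat if it has no mass above \(\sigma(x)\).

First, let a fraction \(2^{1+1/\xi}/\rho\) of covariate values have
\(\sigma=\rho\) and a Pareto tail capped at \(2\rho\). Let the others be flat
with \(\sigma=1\). Then \(B=O(1)\), but a common additive correction smaller
than \(\rho\) leaves miscoverage at least \(2\alpha\). The length ratio is at
least of order \(\rho\).

Second, let half of the values have \(\sigma=1\) and an uncapped Pareto tail,
and let the others be flat with \(\sigma=\rho^\xi\). Then \(B=O(\rho^\xi)\), but
a common multiplier must be at least \((\rho/2)^\xi\). The ratio is at least of
order \(\rho^\xi\). Since \(1/\theta=1+1/\xi\), the minimax exponent is strictly
smaller than the exponent of either correction alone.

\section{Discussion}

Under tail homogeneity, allocation changes length by a constant factor. Without
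it, heterogeneity beyond the fitted level can cost a power of the extrapolation
ratio, and regular variation at each covariate value does not prevent this. The
allocation-length function survives in the sharp minimax constant. There is no
conflict with the transfer theorem of \citet{wang}, whose assumptions exclude
such heterogeneity.

The constant is determined only for known and comparable level-\(s\) quantiles.
Theorems \ref{thm:floor} and \ref{thm:estimated} give orders, and we have not
treated an unknown centre or adaptation to \(\beta\). The upper bounds compare
with the conditional oracle, which can be longer than the best marginally valid
set. Coverage is marginal throughout, and the saving over full extrapolation is
obtained by undercovering rare heavy-tailed covariate values.

\appendix
\section*{Supplementary Material}

Constants implied by \(\lesssim\), \(\asymp\), and \(O(\cdot)\) depend only on
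the fixed parameters, and never on \(P\). We use
\[
1-\theta=\frac1{1+\xi}=\frac\theta\xi,\qquad \frac1\theta=1+\frac1\xi,\qquad
b=\min(1,1/\xi).
\]
Arguments written for the upper tail apply to the lower tail after a change of
sign.

\section{Preliminary results}

\begin{lemma}\label{lem:tail}
Assume \eqref{eq:centre} and \eqref{eq:response}. If \(z\ge0\) and
\(\pr(Y>z\mid x)\le v\le s\), then
\begin{equation}\label{eq:decay}
\pr(Y>u\mid x)\le v(z/u)^{1/\xi}\qquad(u\ge z,\ u>0).
\end{equation}
If \(\alpha<s\), then \(B\ge\E\{U_X(\alpha)+D_X(\alpha)\}\). Moreover, with
\(y(x)=U_x(\alpha)\), every endpoint function \(u(x)\ge\lambda>0\) satisfies
\begin{equation}\label{eq:beyond}
\pr\{Y>u(X),\ y(X)\le u(X)\}\le\alpha(B/\lambda)^b .
\end{equation}
\end{lemma}

\begin{proof}
The case \(v=0\) is immediate. Otherwise \(U_x(v)\le z\). If \(z>0\), take
\(t=(z/u)^{1/\xi}\) in \eqref{eq:response} to get \(U_x(tv)\le u\). If \(z=0\),
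then \(U_x(tv)=0\) for all \(t\). This proves \eqref{eq:decay}.

By \eqref{eq:centre}, an interval with conditional probability at least
\(1-\alpha\) contains zero. Each of its tail errors is at most \(\alpha\), so it
contains \([-D_x(\alpha),U_x(\alpha)]\). Finally, when \(y(x)\le u(x)\),
\eqref{eq:decay} bounds the conditional error by
\(\alpha\{y(x)/u(x)\}^{1/\xi}\le\alpha\{y(x)/\lambda\}^b\). Jensen's inequality
gives \eqref{eq:beyond}.
\end{proof}

We use a standard representation of order statistics. For a nonnegative score
\(S\), let \(q(v)=\inf\{\lambda\ge0:\pr(S>\lambda)\le v\}\). The \(h\)th largest
of \(m\) independent copies can be written as \(q(V)\), where
\(V\sim\mathrm{Beta}(h,m+1-h)\), and the survival function of \(S\) at \(q(V)\)
is at most \(V\). For fixed \(p\) and integers \(\max(0,-p)<h\le m\),
\begin{equation}\label{eq:beta}
\E(V^p)=\frac{\Gamma(h+p)\Gamma(m+1)}{\Gamma(h)\Gamma(m+1+p)}\asymp(h/m)^p .
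\end{equation}
The ratio of the two sides of \(\asymp\) tends to one as \(h\to\infty\). In
particular, \(\E(V^p)\sim(c_j\alpha)^p\) at the calibration rank \(h_j\).

\begin{lemma}\label{lem:hide}
Let \(P_X\) be nonatomic, let \(P_{x,z}\) be a measurable family of laws on
\(\mathbb R\), and let \(\pi\) be a law for \(z\). Suppose \(\cP\) contains the
law with conditionals \(P_{x,z(x)}\) for every measurable \(z(\cdot)\) with
finitely many values. Let \(\bar P\) have conditionals
\(\int P_{x,z}\,\pi(dz)\). Let \(\bar B\) be the oracle length of \(P_{X,z}\),
averaged over \(X\) and \(z\sim\pi\). A procedure that is valid, or
\(c\)-valid, on \(\cP\) has the same property under \(\bar P\). If
\(\E_P|C|\le RB(P)\) on \(\cP\), then \(\E_{\bar P}|C|\le R\bar B\).
\end{lemma}

\begin{proof}
Partition the covariate space into \(N\) cells of equal probability, and give
each cell an independent mark from \(\pi\). The resulting random law belongs to
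\(\cP\) and has mean benchmark \(\bar B\). If the \(n+1\) covariates occupy
distinct cells, then averaging over the marks makes the responses independent
with the conditional laws of \(\bar P\). The averaged law of the data and test
pair is therefore within total variation distance \((n+1)^2/N\) of
\(\bar P^{n+1}\). Letting \(N\to\infty\) transfers the error bounds and gives
\(\E_{\bar P}\min(|C|,k)\le R\bar B\) for every \(k\). Now let \(k\to\infty\).
\end{proof}

Suppose each conditional law of \(\bar P\) dominates \(f\) times Lebesgue
measure on an interval \(I(x)\). A valid set then has
\(f\,\E|I(X)\setminus C|\le\alpha\), and hence
\begin{equation}\label{eq:density}
\E_{\bar P}|C|\ge\E|I(X)|-\alpha/f .
\end{equation}
We need one special case. Suppose each conditional law has a mixture component
of weight \(\varepsilon\) whose survival function is
\(v_1\{u_1(x)/u\}^{1/\xi'}\) for \(u_1(x)/2<u<u_1(x)\), where
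\(r\le u_1(x)\le Ar\). We may then take \(f=\varepsilon v_1/(\xi'Ar)\), so
\begin{equation}\label{eq:pareto}
\varepsilon v_1=4\xi'A\alpha\quad\text{implies}\quad\E_{\bar P}|C|\ge r/4 .
\end{equation}

\section{Proof of Theorem \ref{thm:sharp}}

Put \(w_0=1-\theta\) and
\[
\Phi=\sum_{j\in\{U,L\}}M_j^{1+\xi}c_j^{-\xi}=M_U^{1+\xi}g_\gamma(c),
\]
so that \(H(c)^{1/(1+\xi)}=\rho^\theta(\Phi/B_0)^{1-\theta}\asymp\rho^\theta\).
Since \(A^{-1}\le M_U/M_L\le A\), the fraction \(c^\ast\) stays in a compact
subset of \((0,1)\).

\subsection{Upper bound}

The law of \(W\) is \(J^{-1}w^{1/\xi}\nu(dw)\), where \(\nu\) is Lebesgue
measure on \((w_0,1)\) together with an atom of mass \(w_0\) at \(w_0\). Direct
integration gives \(\int w^{1/\xi}d\nu=J\) and
\(\int w^{1+1/\xi}d\nu=J/(1+\theta)\). Also \(\nu[0,z)\le z\) for all \(z>0\).
Hence
\begin{equation}\label{eq:W}
\E(W)=\frac1{1+\theta},\qquad \E(W^{-1/\xi}1\{W<z\})\le\frac zJ .
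\end{equation}

Write \(\sigma=\sigma_U(x)\) and \(y=U_x(\alpha)\ge\sigma\). Let
\(e_U=\E\{U_X(\alpha)-\sigma_U(X)\}\), and define \(e_L\) analogously. Fix
\(0<\eta<1\) and take \(\lambda\ge\lambda_0=A/(\eta w_0)\). The endpoint
\(u=\lambda W\sigma^{1-\theta}\) satisfies \(u\ge\lambda w_0\ge\sigma/\eta\). By
\eqref{eq:decay} at level \(s\) and by \eqref{eq:W},
\[
\pr(Y>u,\ u<y\mid x)
\le s\lambda^{-1/\xi}\sigma^{1-\theta}\,
\E\Bigl(W^{-1/\xi}1\Bigl\{W<\frac{y}{\lambda\sigma^{1-\theta}}\Bigr\}\Bigr)
\le\frac{sy}{J\lambda^{1/\theta}} .
\]
The left side vanishes unless \(y>\sigma/\eta\), in which case
\(y\le(y-\sigma)/(1-\eta)\). Adding \eqref{eq:beyond}, applied conditionally on
\(W\), gives
\[
\pr(S^U>\lambda)\le\frac{se_U}{(1-\eta)J\lambda^{1/\theta}}
+\alpha\Bigl(\frac{B}{w_0\lambda}\Bigr)^b .
\]
Making the two terms at most \((1-\eta)v\) and \(\eta v\) shows that
\[
q(v)\le\lambda_0+\Bigl\{\frac{se_U}{(1-\eta)^2Jv}\Bigr\}^\theta
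+\frac B{w_0}\Bigl(\frac{\alpha}{\eta v}\Bigr)^{1/b}.
\]
The test weight on side \(j\) is independent of \(\lambda_j\) and has mean
\(M_j/(1+\theta)\). By \eqref{eq:beta} and \(B\ge2\),
\[
\E|\widehat C|\le\frac{1+o(1)}{(1-\eta)^{2\theta}}\,
\frac{\rho^\theta}{(1+\theta)J^\theta}\sum_jM_j(e_j/c_j)^\theta+O_\eta(B).
\]
Put \(e=e_U+e_L\). H\"older's inequality bounds the sum by
\(e^\theta\Phi^{1-\theta}\). The weighted arithmetic-geometric mean inequality
and Lemma \ref{lem:tail} give
\[
e^\theta B_0^{1-\theta}\le\theta^\theta(1-\theta)^{1-\theta}(e+B_0)
\le\theta^\theta(1-\theta)^{1-\theta}B .
\]
Therefore
\(\E|\widehat C|/B\le\{1+o(1)\}(1-\eta)^{-2\theta}K_\xi H(c)^{1/(1+\xi)}
+O_\eta(1)\), uniformly over \(\cP_\sigma\). Since \(H(c)\to\infty\) and
\(\eta\) is arbitrary, both upper bounds follow. For \(W\equiv1\),
\eqref{eq:W} holds with \(J\) and \(1+\theta\) replaced by one, which gives the
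constant stated after the theorem.

\subsection{Lower bound}

\emph{The least favourable laws.} For \(0\le w\le1\), define
\(\psi(w)=\max_{w\le w'\le1}(w')^{1/\xi}(1-w')\). This equals
\(\theta w_0^{1/\xi}\) on \([0,w_0]\) and \(w^{1/\xi}(1-w)\) on \([w_0,1]\).
Consequently,
\begin{equation}\label{eq:psi}
\int_0^1\psi(w)\,dw=\frac{\theta J}{1+\theta},\qquad
-\frac{d}{dw}\{w^{-1/\xi}\psi(w)\}=\max\{1,(w_0/w)^{1/\theta}\}\ge1 .
\end{equation}
For \(j\in\{U,L\}\), set
\[
t_j=\Bigl(\frac{\xi B_0\rho}{J\Phi}\Bigr)^\theta\Bigl(\frac{M_j}{c_j}\Bigr)^\xi,
\qquad
f_j=\frac{(1+\theta)c_j\alpha}{\theta t_jM_j},\qquad
p_j=\frac{f_jt_j^{1/\theta}}{s},
\]
and let \(\tau_j(x)=t_j\sigma_j(x)^{1-\theta}\). We have
\(t_j\asymp\rho^\theta\) and \(p_j\asymp\rho^{-\theta}\). For large \(\rho\),
therefore, \(\tau_j>\sigma_j\), and there are independent marks
\(z_U,z_L\in[0,1]\) with \(\pr(z_j>w)=p_j\psi(w)\).

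Define \(P_{x,z}\) as follows, with \(V\) uniform on \((0,1)\). With probability
\(s\),
\[
Y=\min\{\sigma_UV^{-\xi},\ \max(\sigma_U,\tau_Uz_U)\}.
\]
With probability \(s\), \(-Y\) has the corresponding form for side \(L\). With
probability \(1/2-s\) each, \(Y\) is uniform on \([0,\sigma_U]\) or on
\([-\sigma_L,0]\). For \(v\le s\), the upper quantile is
\(\min\{\sigma_U(s/v)^\xi,\max(\sigma_U,\tau_Uz_U)\}\). Its product with
\(v^\xi\) is nondecreasing in \(v\), which is \eqref{eq:response}. Thus Lemma
\ref{lem:hide} applies to \(\cP_\sigma\).

The oracle length is at most the distance between the two caps. By
\eqref{eq:psi},
\begin{equation}\label{eq:Bbar}
\bar B\le B_0+\sum_jt_jM_jp_j\frac{\theta J}{1+\theta}
=B_0+\sum_j\frac{c_jJt_j^{1/\theta}}{\rho}=(1+\xi)B_0 .
\end{equation}
For \(\sigma_U<u<\tau_U\) and \(w=u/\tau_U\), the mixture has survival function
\[
\bar P(Y>u\mid x)=s(\sigma_U/u)^{1/\xi}p_U\psi(w)=f_U\tau_U\,w^{-1/\xi}\psi(w).
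\]
By \eqref{eq:psi}, its density is at least \(f_U\) on
\(I_U=(\sigma_U,\tau_U)\). In the same way, its density is at least \(f_L\) on
\(I_L=(-\tau_L,-\sigma_L)\). Put
\[
T=\sum_jt_jM_j=(\xi B_0\rho/J)^\theta\Phi^{1-\theta}.
\]
Then \(\E(|I_U|+|I_L|)=T-B_0\) and \(\sum_jc_j\alpha/f_j=\theta T/(1+\theta)\).

\emph{Tail-specific validity.} Let \([\widehat L,\widehat U]\) be \(c\)-valid
under \(\bar P\). The density bounds give
\[
\E|I_U\cap(\widehat U,\infty)|\le c_U\alpha/f_U,\qquad
\E|I_L\cap(-\infty,\widehat L)|\le c_L\alpha/f_L .
\]
Each half-line has conditional probability \(1/2\), so
\(\pr(\widehat L>0\text{ or }\widehat U<0)\le2\alpha\). Outside this event, the
interval contains the remaining parts of \(I_U\) and \(I_L\). Since
\(\sup_x(\tau_U+\tau_L)=O(T)\),
\begin{equation}\label{eq:length}
\E_{\bar P}|C|\ge\frac T{1+\theta}-B_0-O(\alpha T)=\{1-o(1)\}\frac T{1+\theta}.
\end{equation}

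\emph{Marginal validity.} Use the construction with \(c=c^\ast\). Then
\(M_U/c_U=M_L/c_L\), so \(f_U=f_L\). The argument for \eqref{eq:density},
applied to \(I_U\cup I_L\), gives \eqref{eq:length} for every valid set.

In both cases, Lemma \ref{lem:hide}, \eqref{eq:Bbar}, and \eqref{eq:length}
bound the minimax ratio below by
\[
\{1-o(1)\}\frac{T}{(1+\theta)(1+\xi)B_0}=\{1-o(1)\}K_\xi H(c)^{1/(1+\xi)},
\]
because \(\xi^\theta/(1+\xi)=\theta^\theta(1-\theta)^{1-\theta}\). The error
terms do not involve \(n\).

\emph{Regularly varying tails.} For \(0<\delta<\alpha/2\), modify \(P_{x,z}\) by
replacing \(U_x(v)\) with \(U_x(\delta)(\delta/v)^\xi\) for \(v<\delta\), and
likewise for \(D_x\). The new laws satisfy \eqref{eq:response} and have exact
Pareto far tails. The interval between the old caps has probability at least
\(1-2\delta\), so \eqref{eq:Bbar} still holds. Their mixture is within total
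variation distance \(2\delta\) of \(\bar P\). Apply Lemma \ref{lem:hide} to the
modified family and let \(\delta\to0\) with \(n\) fixed, truncating \(|C|\) as in
that lemma. The procedure is again valid, or \(c\)-valid, under \(\bar P\), and
\(\E_{\bar P}|C|\le R(1+\xi)B_0\). The same lower bound follows. \qed

\section{Proof of Theorem \ref{thm:floor}}

\emph{Upper bound.} Put \(\mu=(1-\zeta)_+/\xi\). Let \(\lambda\ge A\) and
suppose \(y=U_x(\alpha)>\lambda\). By \eqref{eq:decay},
\(\pr(Y>\lambda\mid x)\le s(A/\lambda)^{1/\xi}\). If \(\zeta>0\), we also have
\[
\pr(Y>\lambda\mid x)\le v,\qquad v=\alpha(y/\lambda)^{1/\zeta}.
\]
This is clear when \(v>s\). Otherwise \eqref{eq:floor} gives
\(y\ge(v/\alpha)^\zeta U_x(v)\), that is, \(U_x(v)\le\lambda\).

Use the first bound when \(\zeta=0\) and the second when \(\zeta\ge1\). When
\(0<\zeta<1\), use their geometric mean with weights \(1-\zeta\) and \(\zeta\).
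In every case,
\[
\pr(Y>\lambda\mid x)\le\alpha\rho^{\xi\mu}(A/\lambda)^\mu\,y/\lambda .
\]
Together with \eqref{eq:beyond}, this yields
\[
q(v)\le A+(2\alpha\rho^{\xi\mu}A^\mu B/v)^{1/(1+\mu)}+B(2\alpha/v)^{1/b}.
\]
By \eqref{eq:beta}, \(\E(\lambda_U)/B\lesssim1+(\rho^\xi/B)^{\mu/(1+\mu)}\).
Condition \eqref{eq:floor} implies \(B\ge\rho^\zeta\), and
\((\xi-\zeta)\mu/(1+\mu)=\varphi\). The upper bound follows.

\emph{Lower bound.} Keep the central part of the laws used for Theorem
\ref{thm:sharp}. Call a tail light if its quantile function is
\(\sigma_j(x)(s/v)^\zeta\) for \(v\le s\). Suppose first that \(\zeta<1\), and put
\[
\varepsilon=\rho^{-(\xi-\zeta)/(1+\xi-\zeta)},\qquad
v_1=4\xi A\alpha/\varepsilon,\qquad r=(s/v_1)^\xi .
\]
Then \(v_1/\alpha\to\infty\) and \(r\asymp(\rho\varepsilon)^\xi\to\infty\). With
probability \(1-\varepsilon\), the mark makes both tails light. Otherwise the
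lower tail is light and
\[
U_x(v)=\begin{cases}
\sigma_U(x)(s/v)^\xi,&v_1\le v\le s,\\
\sigma_U(x)\,r\,(v_1/v)^\zeta,&v<v_1 .
\end{cases}
\]
Both types satisfy \eqref{eq:response} and \eqref{eq:floor}. Bounding the oracle
by the equal-tail interval gives
\[
\bar B\lesssim\rho^\zeta+\varepsilon r(v_1/\alpha)^\zeta
\asymp\varepsilon^{1-\zeta}r,
\]
since \(\varepsilon^{1-\zeta}(\rho\varepsilon)^\xi=\rho^\zeta\). By
\eqref{eq:pareto} with \(\xi'=\xi\), we have \(\E_{\bar P}|C|\ge r/4\). Lemma
\ref{lem:hide} now gives
\(R(\cP_{\sigma,\zeta})\gtrsim\varepsilon^{-(1-\zeta)}=\rho^\varphi\).

If \(\zeta\ge1\), take the single law with all tails light. It has
\(B\lesssim\rho^\zeta\). Applying \eqref{eq:pareto} with \(\varepsilon=1\) and
\(\xi'=\zeta\) gives \(\E|C|\gtrsim\rho^\zeta\). \qed

\section{Proof of Theorem \ref{thm:estimated}}

\subsection{Upper bound}

In both designs, \(\omega\to0\) and \(N/n_1\asymp\omega\). The conditional
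distribution functions within a cell differ by at most \(\omega\). Also
\(\alpha\ge\omega^{k_0}\) eventually, where \(k_0=1+d/\beta\) in design (S)
because \(n\alpha\to\infty\). Write \(y(x)=U_x(\alpha)\) and
\(T_k(u)=\pr(Y>u,\ X\in\mathcal A_k)\). Represent \(Z_k\) through a variable
\(V_k\sim\mathrm{Beta}(\ell,n_1+1-\ell)\) as above, so that
\(T_k(Z_k)\le V_k\).

\emph{The fitted scales are far enough out.} For \(x\in\mathcal A_k\), let
\(p(x)\) be the conditional probability at \(x\) that a new response exceeds
\(Z_k\), given the fitting data. Then \(p(x)\le NV_k+\omega\). By
\eqref{eq:beta} and Markov's inequality with the \(k_0\)th moment,
\[
\E\{p(x)\}\lesssim\omega,\qquad\pr\{p(x)>s_0\}\lesssim\omega^{k_0}\le\alpha .
\]
Hence the variables \(\Delta_1=\int yp\,dP_X\) and
\(\Delta_2=\int y1\{p>s_0\}\,dP_X\) satisfy
\begin{equation}\label{eq:Delta}
\E(\Delta_1)\lesssim\omega B,\qquad\E(\Delta_2)\lesssim\alpha B .
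\end{equation}

\emph{The fitted scales are not too large.} Fix \(x_0\in\mathcal A_k\). For every
\(x\) in that cell, \(\pr\{Y>y(x_0)\mid x\}\le\alpha+\omega\le2\omega\le s_0\).
By \eqref{eq:decay}, \(T_k(u)\le(2\omega/N)\{y(x_0)/u\}^{1/\xi}\) for positive
\(u\ge y(x_0)\). Therefore
\[
Z_k\le y(x_0)\bigl[1+\{2\omega/(NV_k)\}^\xi\bigr].
\]
Since \(\ell>\xi\), \eqref{eq:beta} gives \(\E(Z_k)\lesssim y(x_0)\). Averaging
over \(x_0\) and \(k\) yields
\begin{equation}\label{eq:Zbar}
\E(\bar Z)\lesssim B .
\end{equation}

\emph{Calibration.} Condition on the fitting data, and take \(\lambda>0\) with
\(\lambda\ge\bar Z\). The endpoint \(u=\lambda a_U(x)\) satisfies
\(u\ge\lambda\) and \(Z_k/u\le\bar Z/\lambda\le1\). Where \(p(x)\le s_0\),
\eqref{eq:decay} bounds its conditional error by
\(p(x)(\bar Z/\lambda)^{1/\xi}\). Elsewhere we bound the error by one. Use these
bounds where \(y(x)>u\), together with \(1\{y>u\}\le y/\lambda\), and use
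\eqref{eq:beyond} on the rest. This gives
\[
\pr(S^U>\lambda\mid\text{fit})\le
\frac{\Delta_1\bar Z^{1/\xi}}{\lambda^{1/\theta}}+\frac{\Delta_2}\lambda
+\alpha\Bigl(\frac B\lambda\Bigr)^b ,
\]
and hence
\[
q(v)\le\bar Z+(3\Delta_1/v)^\theta\bar Z^{1-\theta}+3\Delta_2/v+B(3\alpha/v)^{1/b}.
\]
Take expectations using \eqref{eq:beta}, and then H\"older's inequality with
\eqref{eq:Delta} and \eqref{eq:Zbar}. The result is
\(\E(\lambda_U)\lesssim B+(\omega/\alpha)^\theta B\). The weight \(a_U\) has
mean at most two over \(X\), whatever the fitting data. Thus
\(\E|\widehat C|\lesssim(\omega/\alpha)^\theta B\), as required.

\subsection{Lower bound}

First let \(Y\) be independent of \(X\) and symmetric, with
\(\pr(|Y|>u)=u^{-1/\xi}\) for \(u\ge1\). This law lies in \(\cH\) and has
\(B\le2\alpha^{-\xi}\). By \eqref{eq:pareto} with \(\varepsilon=A=1\) and
\(\xi'=\xi\), every valid set has \(\E|C|\gtrsim\alpha^{-\xi}\). So
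\(R(\cH)\gtrsim1\), and we may assume that \(s_n/\alpha\) exceeds any fixed
constant.

In design (S), use cubes of side \(h=1/\lceil n^{1/(\beta+d)}\rceil\) and put
\(s'=h^\beta/4\). Let \(\chi(x)=\min\{1,4\,\mathrm{dist}(x)/h\}\), where
\(\mathrm{dist}(x)\) is the supremum-norm distance to the cell boundaries. In
design (G), use the groups as cells, with \(s'=N/(4n)\) and \(\chi\equiv1\). In
both cases \(s'\asymp s_n\) and \(\pr\{\chi(X)=1\}=2^{-d}\). Put
\[
\tau=(s'/\alpha)^\theta,\qquad\Lambda=2^{d+2}\xi,\qquad\varepsilon=\Lambda/\tau<1 .
\]
Give cell \(k\) an independent cap \(z_k\), equal to \(\tau\) with probability
\(\varepsilon\) and to one otherwise. At a point \(x\) of this cell, let
\(Y=-1\) with probability \(1/2\). With probability \(s'\chi(x)\), make a
\emph{tail draw} \(Y=\min(V^{-\xi},z_k)\), with \(V\) uniform. Otherwise let
\(Y=1\).

For \(v\le1/4\), we have \(D_x(v)=1\) and
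\(U_x(v)=\min[z_k,\max\{1,(s'\chi(x)/v)^\xi\}]\). Thus \eqref{eq:centre} and
\eqref{eq:response} hold. In design (S), the distribution functions at \(x\) and
\(x'\) differ by at most \(s'|\chi(x)-\chi(x')|\) within a cell, and by at most
\(s'\max\{\chi(x),\chi(x')\}\) across cells. Both bounds are at most
\[
s'\min(1,4\|x-x'\|_\infty/h)\le\|x-x'\|_\infty^\beta .
\]
Every realization of the caps therefore gives a law in \(\cH\). The mean
benchmark is at most \(2+\varepsilon\tau=2+\Lambda\).

Let \(\mathcal E\) be the event that \(\chi(X)=1\) and that none of the \(n\)
observations is a tail draw in the cell of \(X\). The expected number of such
draws is at most \(1/4\), so \(\pr(\mathcal E)\ge2^{-d-1}\). Condition on all
covariates, the draw types and uniform variables of the \(n\) observations, the
randomness of the procedure, and the caps of the other cells. On
\(\mathcal E\), this determines \(C\) and leaves the cap of the test cell with
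its prior law. The test response then has conditional density at least
\[
f=\varepsilon s'\xi^{-1}\tau^{-1/\theta}=2^{d+2}\alpha/\tau
\]
on \((1,\tau)\). Validity, averaged over the caps, implies
\(\alpha\ge f\,\E\{1_{\mathcal E}(\tau-1-|C|)\}\). Hence
\[
\E|C|\ge2^{-d-1}(\tau-1)-2^{-d-2}\tau\ge2^{-d-2}\tau-1 .
\]
Dividing by \(2+\Lambda\) gives
\(R(\cH)\gtrsim\tau\asymp(s_n/\alpha)^\theta\). \qed

\end{document}
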